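\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}

\title{On Strategies that Minimize Several Exponential Moments at Once
in Gaussian Source--Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block of $n$ i.i.d.\ Gaussian source symbols is sent in $n$ uses of a white
Gaussian channel under an average power constraint, and the cost is the
exponential moment of order $\alpha$ of the total squared error. For every
$\alpha>0$ and all large $n$, we find the minimum cost up to a factor
independent of $n$. We then ask for which sets of orders a single system can
attain the optimum exponential growth rate, and we characterize these sets
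completely. There are two critical values, $\alpha_c<\alpha_s$. One system, with
a receiver of the James--Stein type, serves all orders up to $\alpha_c$. An order
in $(\alpha_c,\alpha_s]$ is compatible only with an interval of orders below
$\alpha_c$. A system that is optimum at an order beyond $\alpha_s$ is optimum at
no other order, nor in the mean square sense. We also show that for a
high--dimensional mean vector observed in unit--variance Gaussian noise, one
estimator can attain the minimax exponent at all signal powers if and only if
$\alpha\le 1/4$.
\end{abstract}

\section{Introduction}

The exponential moment $\bE e^{\alpha L}$ of a loss $L$ penalizes rare large
losses, to a degree that is set by the order $\alpha$. A designer seldom has a
reason to prefer one particular order, and so it is valuable to have a strategy
that is optimum for many of them. Merhav \cite{Merhav11} gave several examples,
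in compression, guessing and estimation, where one strategy is optimum at all
orders, at least asymptotically. He also considered the transmission of a
Gaussian source across a Gaussian channel with an average power constraint
\cite[Section 3.4]{Merhav11}. Linear transmission minimizes the expected squared
error in this model \cite{Goblick65}, and he argued that it does not minimize the
exponential moments. The optimum exponential moment was not evaluated there.

Once the linear system is ruled out, it is natural to ask whether some other
system takes its place at all orders. If there is none, which orders can be
served together? We answer these questions for large block length $n$, when the
block is sent in exactly $n$ channel uses.

The first step is to find the optimum at a single order (Theorem 1). It is
attained, up to a factor independent of $n$, by a linear receiver and a
transmitter that applies soft thresholding to the norm of the block. The optimum
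exponent is finite for all $\alpha$, and it is a Legendre transform of Shannon's
sphere--packing exponent \cite{Shannon59}.

Our main result (Theorem 2) lists all sets of orders at which one system attains
this exponent. Universality holds up to an explicit critical order and then
breaks down in two stages. The converse applies to arbitrary transmitters and
receivers. The phase transitions in \cite[Section 5]{Merhav11} are singularities
of an exponent. Ours are of a different kind, since the optimum exponent is
analytic in $\alpha$ and shows no trace of them.

The same mechanism appears in statistics. Under expected squared error, the
James--Stein estimator \cite{JS61} attains Pinsker's asymptotic minimax risk
\cite{Pinsker80} without knowing the signal power (see, e.g., \cite{Beran}). We
show that its positive--part version keeps this property, at the level of
exponents, for $\alpha\le1/4$, and that no estimator has it for any larger
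$\alpha$ (Theorem 3).

A few words are due about related work. Zhong, Alajaji and Campbell \cite{ZAC09}
bounded the excess--distortion exponent of the Gaussian system by expressions of
the sphere--packing and random--coding types, which agree in part of the
parameter range. They constrain the power of every codeword. We use the average
constraint of \cite{Merhav11} in an essential way, so our results do not close
the gap in their setting. Kochman and Wornell \cite{KW12} observed that uncoded
schemes can settle excess--distortion exponents that were otherwise unknown, and
Theorem 1 is in this spirit. Finite block lengths are studied in \cite{KV13}.
Lower bounds on exponential moments by a change of measure are developed in
\cite{Merhav11,Merhav18}. Our converse combines this method with two other known
ideas: good codes have nearly Gaussian outputs \cite{PV14}, and reverse
hypercontractivity \cite{Borell82} can be used to prove converses \cite{LvHV}.
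We are not aware of earlier work on which orders are compatible in this model.

\section{The Optimum Exponential Moment}

Let $U\sim\calN(0,\Gamma I)$ and $Z\sim\calN(0,I)$ be independent vectors in
$\mathbb{R}^n$, where $\Gamma>0$. A {\it strategy} is a pair of measurable maps
$f,g:\mathbb{R}^n\to\mathbb{R}^n$ with $\bE\|f(U)\|^2\le n\Gamma$. We write
\[
Y=f(U)+Z,\qquad V=g(Y),\qquad L=\|U-V\|^2,
\]
and denote the law of $(U,Y)$ by $P$. Taking the source variance equal to the
signal--to--noise ratio $\Gamma$ is only a normalization: for variance
$\sigma_u^2$, replace $\alpha$ by $\alpha\sigma_u^2/\Gamma$. We put
$a=\sqrt{n\Gamma}$ and let $S_t(u)=(1-t/\|u\|)_+u$ be the block soft threshold.
We will often use the change--of--measure inequality
\begin{equation}
\label{dv}
\ln\bE_\nu e^X\ge\bE_\mu X-D(\mu\|\nu).
\end{equation}

For $r>0$ and $|b|<\sqrt{\Gamma}$, define
\[
R(b)=-\frac12\ln\Big(1-\frac{b^2}{\Gamma}\Big),\qquad
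F(r,b)=\frac{r^2-2rb+\Gamma-1}{2}-\ln r+R(b),\qquad j(r)=r-\frac1r .
\]
The function $r/j(r)-1/(\Gamma-j(r)^2)$ has a negative derivative on the interval
where $0<j(r)<\sqrt{\Gamma}$. It tends to infinity as $r\downarrow1$ and vanishes
at $r=\sqrt{1+\Gamma}$. Hence every $\alpha\ge0$ determines a unique
$r_\alpha\in(1,\sqrt{1+\Gamma}]$ such that
\begin{equation}
\label{saddle}
p_\alpha=j(r_\alpha),\qquad
2\alpha=\frac{r_\alpha}{p_\alpha}-\frac{1}{\Gamma-p_\alpha^2}.
\end{equation}
Both $r_\alpha$ and $p_\alpha$ are analytic and strictly decreasing in $\alpha$,
with $r_0=\sqrt{1+\Gamma}$ and $p_0=\Gamma/r_0$. Let
\[
\lambda_\alpha=\frac{p_\alpha}{r_\alpha}=1-\frac{1}{r_\alpha^2},\qquad
E(\alpha)=\alpha(\Gamma-p_\alpha^2)-F(r_\alpha,p_\alpha).
\]

\begin{theorem}
For every $\alpha>0$ there is a constant $K=K(\alpha,\Gamma)$ such that for all
$n\ge\lambda_\alpha^{-2}$,
\[
e^{nE(\alpha)}\le\inf_{f,g}\bE e^{\alpha L}\le Ke^{nE(\alpha)}.
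\]
Moreover, $E(\alpha)$ is the minimum, over $0\le\lambda<1/\sqrt{2\alpha}$, of
\[
\Lambda(\lambda)=\frac{\alpha\Gamma(1-\lambda)^2}{1-2\alpha\lambda^2}
-\frac12\ln(1-2\alpha\lambda^2),
\]
and the minimum is attained at $\lambda_\alpha$.
\end{theorem}

\noindent{\it Proof.}
Consider the auxiliary channels
\[
W_{r,b}(\cdot|x)=\calN\Big(\frac{rb}{\Gamma}x,\;
r^2\Big(1-\frac{b^2}{\Gamma}\Big)I\Big),
\]
and let $\gamma_r=\calN(0,r^2I)$. The divergences of $W_{r,b}(\cdot|x)$ from
$\calN(x,I)$ and from $\gamma_r$ are non--decreasing affine functions of
$\|x\|^2$. At $\|x\|^2=n\Gamma$ they equal $nF(r,b)$ and $nR(b)$, respectively.
Fix a strategy, and let $Q$ be the law of $(U,Y)$ when the channel is replaced by
$W_{r,b}$. The source law is unchanged, so the power constraint gives
\begin{equation}
\label{divs}
D(Q\|P)\le nF(r,b),\qquad \bE D\big(W_{r,b}(\cdot|f(U))\|\gamma_r\big)\le nR(b).
\end{equation}
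Put $d=\Gamma-b^2$. Let $Q^\circ$ be the law under which $Y\sim\gamma_r$ and,
given $Y$, $U\sim\calN(g(Y),dI)$. Then
\begin{equation}
\label{stab}
D(Q\|Q^\circ)\le nR(b)-\frac n2\ln(2\pi e\Gamma)+\frac n2\ln(2\pi d)
+\frac{\bE_QL}{2d}=\frac{\bE_QL-nd}{2d}.
\end{equation}
In particular $\bE_QL\ge nd$, and by (\ref{dv}),
\begin{equation}
\label{lower}
\ln\bE e^{\alpha L}\ge\alpha\bE_QL-nF(r,b)\ge n[\alpha(\Gamma-b^2)-F(r,b)].
\end{equation}
The choice $(r,b)=(r_\alpha,p_\alpha)$ proves the lower bound.

Now write $r,p,\lambda$ for $r_\alpha,p_\alpha,\lambda_\alpha$, and
$d=\Gamma-p^2$. From (\ref{saddle}) and $rp=r^2-1$ we get
\[
2\alpha\lambda d=d-\lambda=\Gamma-rp,\qquad
1-2\alpha\lambda^2=\frac{\Gamma}{r^2d}>0 .
\]
Substitution shows that $E(\alpha)$ and $\Lambda(\lambda)$ both equal
$\alpha d/r^2+\frac12\ln(r^2d/\Gamma)$. For a fixed vector $w$ and
$2\alpha\kappa^2<1$,
\begin{equation}
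\label{gauss}
\bE e^{\alpha\|w-\kappa Z\|^2}=(1-2\alpha\kappa^2)^{-n/2}
\exp\Big\{\frac{\alpha\|w\|^2}{1-2\alpha\kappa^2}\Big\}.
\end{equation}
Thus $e^{n\Lambda(\kappa)}=\bE\exp\{\alpha\|x-\kappa(x+Z)\|^2\}$ when $\|x\|=a$.
Applying (\ref{dv}) with $\mu=W_{r,p}(\cdot|x)$ gives
$\Lambda(\kappa)\ge E(\alpha)+\alpha(\kappa r-p)^2$, which proves the second
assertion.

For the upper bound, take
\[
f(u)=\frac{S_t(u)}{\lambda},\qquad g(y)=\lambda y,\qquad
t=a\Big(1-\lambda+\frac{1}{n\lambda}\Big)\le a .
\]
The standard estimate $\bE\|U\|\ge a(1+1/n)^{-1/2}\ge a(1-1/(2n))$ gives
\[
\bE\|S_t(U)\|^2\le(a-t)^2+2t(a-\bE\|U\|)
\le a^2\Big[\Big(\lambda-\frac{1}{n\lambda}\Big)^2+\frac1n\Big]\le a^2\lambda^2,
\]
so the power constraint holds. The error is $[U-S_t(U)]-\lambda Z$, where
$\|U-S_t(U)\|^2\le t^2\le n\Gamma(1-\lambda)^2+2\Gamma/\lambda$. Conditioning on
$U$ and using (\ref{gauss}) proves the upper bound with
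$\ln K=2\alpha\Gamma/[\lambda(1-2\alpha\lambda^2)]$. $\Box$

\medskip
Note that $E(\alpha)\le\Lambda(0)=\alpha\Gamma$. By contrast, the classical linear
system has exponent $-\frac12\ln(1-2\alpha\Gamma/(1+\Gamma))$ for
$\alpha<(1+\Gamma)/(2\Gamma)$, and an infinite moment otherwise. Its exponent
strictly exceeds $\Lambda(\Gamma/(1+\Gamma))$, and hence $E(\alpha)$, because
$-\ln(1-x)>x$ for $0<x<1$.

For $0<b\le p_0$, the quantity $\min_rF(r,b)$ is the sphere--packing exponent
$E_{\rm sp}$ of \cite{Shannon59} at rate $R(b)$. Therefore (\ref{lower}) and
Theorem 1 give
\[
E(\alpha)=\max_{0<R\le\frac12\ln(1+\Gamma)}
\big[\alpha\Gamma e^{-2R}-E_{\rm sp}(R)\big].
\]
The maximizing rate $R(p_\alpha)$ passes through all positive rates below
capacity. These include the low rates at which channel codes cannot attain
$E_{\rm sp}$.

\section{Phase Transitions}

A sequence of strategies, indexed by $n$, is called {\it optimum at} $\alpha>0$
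if $\frac1n\ln\bE e^{\alpha L}\to E(\alpha)$. It is {\it optimum at} $0$ if
$\frac1n\bE L\to\Gamma/(1+\Gamma)$. A set $\calA\subseteq[0,\infty)$ is
{\it compatible} if some sequence is optimum at every point of $\calA$.

The compatible sets are described by means of the functions
\[
G_\alpha(r,p,b)=\alpha(\Gamma+p^2-2pb)-F(r,b),\qquad
H_\alpha(r,p)=\max_{|b|<\sqrt\Gamma}G_\alpha(r,p,b),\qquad
h_\alpha(r)=H_\alpha(r,j(r)).
\]
One may think of $r\sqrt n$ as the norm of the channel output, of $p\sqrt n$ as
the norm of the reconstruction, and of $b\sqrt n$ as the component of the source
in the direction of the reconstruction.

We record some elementary facts. The function $G_\alpha$ is strictly concave in
$b$, and its maximizer is given by
\begin{equation}
\label{bdef}
\frac{b}{\Gamma-b^2}=r-2\alpha p .
\end{equation}
For this maximizer and $0<p<\sqrt\Gamma$, we have
\begin{equation}
\label{bsign}
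\mathrm{sgn}(b-p)=\mathrm{sgn}\Big(\frac rp-\frac{1}{\Gamma-p^2}-2\alpha\Big).
\end{equation}
In particular, $h_\alpha(r_\alpha)=E(\alpha)$. Since $\partial_rG_\alpha=b-j(r)$
and $\partial_pG_\alpha=2\alpha(p-b)$, all three partial derivatives vanish at
$(r_\alpha,p_\alpha,p_\alpha)$, and so $E'(\alpha)=\Gamma-p_\alpha^2$. Along a
curve $p=p(r)$ with slope $\sigma=p'(r)$,
\begin{equation}
\label{deriv}
\frac{d}{dr}H_\alpha(r,p(r))=(1-2\alpha\sigma)(b-p)-[j(r)-p],
\end{equation}
where $b$ solves (\ref{bdef}). Let $m(r)=1/j'(r)=r^2/(1+r^2)$. Take $p=j(r)$ in
(\ref{bsign}) and (\ref{deriv}), noting that $b<p$ whenever $p\ge\sqrt\Gamma$.
This gives
\begin{equation}
\label{hsign}
\mathrm{sgn}\,h_\alpha'(r)=\mathrm{sgn}\big[(r_\alpha-r)(m(r)-2\alpha)\big],
\qquad r>1 .
\end{equation}

The difference $m(r_\alpha)-2\alpha$ is strictly decreasing in $\alpha$, and we
denote its zero by $\alpha_c$. Thus $r_\alpha$ is a local maximum of $h_\alpha$
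for $\alpha<\alpha_c$, and a local minimum for $\alpha>\alpha_c$. By
(\ref{saddle}), $w=r_{\alpha_c}^2>1$ solves $3w^2-(2\Gamma+4)w+1=0$, which yields
\begin{equation}
\label{alphac}
\alpha_c=\frac{\Gamma+3+\sqrt{\Gamma^2+4\Gamma+1}}{4(\Gamma+4)} .
\end{equation}
The next lemma defines the second critical value and the phase boundary.

\begin{lemma}
There are a number $\alpha_s$, with
$\alpha_c<\alpha_s<\frac{\Gamma+1}{2(\Gamma+2)}$, and a decreasing bijection
$\phi:(\alpha_c,\alpha_s]\to[0,\alpha_c)$, such that for $\alpha>\alpha_c$ and
$0\le\beta<\alpha$,
\begin{equation}
\label{pair}
h_\alpha(r_\beta)\le E(\alpha)\quad\Longleftrightarrow\quad
\alpha\le\alpha_s\ \mbox{ and }\ \beta\le\phi(\alpha).
\end{equation}
Equality holds on the left exactly when $\beta=\phi(\alpha)$, and in that case
\begin{equation}
\label{two}
m(r_\beta)>2\alpha,\qquad 2\alpha\Big(1+\frac{1}{r_\alpha r_\beta}\Big)>1 .
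\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $\alpha>\alpha_c$. By (\ref{hsign}), to the right of $r_\alpha$ the function
$h_\alpha$ increases strictly as long as $m(r)<2\alpha$, and decreases strictly
afterwards. Thus the equation $h_\alpha(r)=E(\alpha)$ has at most one root
$\tilde r>r_\alpha$, and such a root has $m(\tilde r)>2\alpha$. For $r>r_\alpha$,
we have $h_\alpha(r)\le E(\alpha)$ exactly when the root exists and
$r\ge\tilde r$. Since $\tilde r>r_{\alpha_c}$, the left side of (\ref{pair})
forces $\beta<\alpha_c$.

Now fix $\beta\in[0,\alpha_c)$ and put
$\Delta(\alpha)=h_\alpha(r_\beta)-E(\alpha)$ for $\alpha\ge\alpha_c$. By
(\ref{hsign}), $\Delta(\alpha_c)<0$, and $\Delta(\alpha)>0$ when
$2\alpha\ge m(r_\beta)$. We show that $\Delta'(\alpha)>0$ at every zero.

At a zero, consider the chord from $(r_\alpha,p_\alpha)$ to $(r_\beta,p_\beta)$,
whose slope is $\sigma=1+1/(r_\alpha r_\beta)$. In its interior $p<j(r)$, because
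$j$ is strictly concave. Both $p$ and $p/r$ increase along it, so $b\le p$ by
(\ref{saddle}) and (\ref{bsign}). If $2\alpha\sigma\le1$, then (\ref{deriv})
would make $H_\alpha$ strictly decreasing along the chord, although its two end
values are equal. Hence $2\alpha\sigma>1$, which completes (\ref{two}). It
follows that $r-2\alpha p$ decreases along the chord, so the maximizer $b$ at
the right end satisfies $b<p_\alpha$. Therefore
\[
\Delta'(\alpha)=(\Gamma+p_\beta^2-2p_\beta b)-(\Gamma-p_\alpha^2)
>(p_\beta-p_\alpha)^2>0 .
\]

Consequently, $\Delta$ has a unique zero $\alpha^*(\beta)$, and
$\Delta(\alpha)\le0$ exactly when $\alpha\le\alpha^*(\beta)$. By the first
paragraph, $\alpha^*$ is strictly decreasing. Put
$\alpha_s=\alpha^*(0)<m(r_0)/2$. For every $\alpha\in(\alpha_c,\alpha_s]$ the root
$\tilde r$ exists and is at most $r_0$, so $\alpha$ lies in the range of
$\alpha^*$. We take $\phi$ to be the inverse of $\alpha^*$. $\Box$

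\begin{theorem}
A set $\calA\subseteq[0,\infty)$ is compatible if and only if one of the
following holds:
\begin{enumerate}
\item $\calA\subseteq[0,\alpha_c]$.
\item $\calA\subseteq[0,\phi(\alpha)]\cup\{\alpha\}$ for some
$\alpha\in(\alpha_c,\alpha_s]$.
\item $\calA=\{\alpha\}$ for some $\alpha>\alpha_s$.
\end{enumerate}
\end{theorem}

The direct part is proved in Section 4, and the converse in Section 5.

To read the theorem as a phase diagram, let the largest order in $\calA$ grow
from zero. Up to $\alpha_c$, all smaller orders can be served at no cost. Past
$\alpha_c$, a forbidden interval $(\phi(\alpha),\alpha)$ opens and widens. Past
$\alpha_s$, which is the root of $h_\alpha(\sqrt{1+\Gamma})=E(\alpha)$ in
$(\alpha_c,\infty)$, every other order is forbidden. In particular, no system is
optimum at two orders above $\alpha_c$, however close they are. For $\Gamma=1$ we
have $\alpha_c=(4+\sqrt6)/20\approx0.322$ and $\alpha_s<1/3$.

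\section{Universal Asymptotically Optimum Strategies}

We first analyze radial receivers for a signal of fixed norm. We then transfer
the result to the Gaussian source, and finally choose the receiver.

\subsection{Radial Receivers}

Let $\|\theta\|=a$ and $Y=\theta+Z$. Put $r=\|Y\|/\sqrt n$ and
$b=\langle\theta,Y\rangle/(\sqrt n\|Y\|)$. Passing to polar coordinates shows
that $(r,b)$ has the density
\begin{equation}
\label{density}
\frac{K_n\,e^{-nF(r,b)}}{r(1-b^2/\Gamma)^{3/2}},
\end{equation}
where $\ln K_n=O(\ln n)$ by Stirling's formula. Given a continuous function
$\psi$ with $0\le\psi(r)\le r$, consider the receiver $g_0(Y)=\psi(r)Y/r$. Its
loss is $L_0=n[\Gamma+\psi(r)^2-2\psi(r)b]$.

\begin{lemma}
For $0<\alpha<1/2$,
\[
\limsup_{n\to\infty}\frac1n\ln\bE e^{\alpha L_0}\le\sup_{r>0}H_\alpha(r,\psi(r)).
\]
If $\psi(r_0)=p_0$, then $\frac1n\bE L_0\to\Gamma/(1+\Gamma)$.
\end{lemma}

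\noindent{\it Proof.}
Call the supremum $M$. By (\ref{density}), for $n\ge3$,
\[
\bE e^{\alpha L_0}\le K_ne^{(n-3)M}\iint
\frac{e^{3G_\alpha(r,\psi(r),b)}}{r(1-b^2/\Gamma)^{3/2}}\,db\,dr .
\]
The integrand is at most $r^2\exp\{3(\alpha-\frac12)r^2+O(1+r)\}$, so the
integral is a finite constant. For the second claim, $(r,b)\to(r_0,p_0)$ in
probability, and $L_0/n\le(\sqrt\Gamma+r)^2$ is uniformly integrable. $\Box$

\subsection{From the Sphere to the Gaussian Source}

An average power constraint allows a large power to be spent on rare events. This
device is familiar from feedback communication \cite{Kramer69}. We apply it to
source blocks of atypical norm.

\begin{lemma}
Let $\theta$ be uniform on the sphere of radius $a$. For any sequence of receivers
$g_0$, with losses $L_0=\|\theta-g_0(\theta+Z)\|^2$, there is a sequence of
strategies such that $\bE L\le\bE L_0+o(n)$ and, for every $\alpha>0$,
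$\bE e^{\alpha L}\le e^{o(n)}\bE e^{\alpha L_0}$.
\end{lemma}

\noindent{\it Proof.}
Projecting $g_0$ onto the ball of radius $a$ cannot increase $L_0$, so assume
$\|g_0\|\le a$. Write $\bar u=au/\|u\|$, and call $u$ typical if
$|\,\|u\|-a\,|\le n^{1/4}$. Define
\[
f(u)=\begin{cases}(1-n^{-3})\bar u,&u\mbox{ typical},\\
n(u+\bar u),&\mbox{otherwise},\end{cases}
\qquad
g(y)=\begin{cases}g_0(y),&\|y\|\le na/2,\\ S_a(y/n),&\mbox{otherwise}.\end{cases}
\]
Atypical blocks have probability at most $2e^{-c\sqrt n}$ for some $c>0$. By the
Cauchy--Schwarz inequality, their contribution to the power decays faster than
any power of $n$. Thus the constraint holds for large $n$. For such $n$, there
are four cases.
\begin{enumerate}
\item If $u$ is atypical and $\|y\|>na/2$, then $\sqrt L\le\|Z\|/n$, since
$S_a(f(u)/n)=u$ and $S_a$ is $1$--Lipschitz.
\item If $u$ is atypical and $\|y\|\le na/2$, then $\|Z\|\ge n(\|u\|+a/2)$, so
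$\sqrt L\le\|u\|+a\le2\|Z\|/n$.
\item If $u$ is typical and $\|y\|>na/2$, then $\|Z\|\ge na/4$ and
$\|y\|\le2\|Z\|$, so $\sqrt L\le2a+\|y\|/n\le10\|Z\|/n$.
\item If $u$ is typical and $\|y\|\le na/2$, then
$L\le\|\bar u-g_0(y)\|^2+O(n^{3/4})$. At such $y$, the density of
$\calN(f(u),I)$ is at most $1+O(1/n)$ times that of $\calN(\bar u,I)$.
\end{enumerate}
Hence
\[
\bE e^{\alpha L}\le e^{O(n^{3/4})}\bE e^{\alpha L_0}
+\bE e^{100\alpha\|Z\|^2/n^2}.
\]
The last term tends to $1$, while $\bE e^{\alpha L_0}\ge1$. The same four cases,
together with $L_0\le4a^2$, give the bound on $\bE L$. $\Box$

\subsection{Proof of the Direct Part of Theorem 2}

Case 3 follows from Theorem 1. In case 2, write $\phi=\phi(\alpha)$, and in case
1, put $\alpha=\phi=\alpha_c$. In both cases $\alpha<1/2$. Define
\begin{equation}
\label{receiver}
\psi(r)=\begin{cases}
\lambda_\alpha r,&r\le r_\alpha,\\
p_\alpha+\sigma(r-r_\alpha),&r_\alpha\le r\le r_\phi,\\
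j(r),&r\ge r_\phi,
\end{cases}
\qquad\mbox{where }\ \sigma=1+\frac{1}{r_\alpha r_\phi}.
\end{equation}
The first piece is a linear receiver, and the last is the James--Stein rule
$(1-n/\|y\|^2)y$. The middle piece is the chord that joins them, and it is absent
in case 1. We have $\psi(r_0)=p_0$. By Lemmas 2 and 3, it remains to show that
\begin{equation}
\label{goal}
H_\beta(r,\psi(r))\le E(\beta)\qquad\mbox{for all $r>0$ and all }
\beta\in(0,\phi]\cup\{\alpha\}.
\end{equation}
Below, $p=\psi(r)$, and $b$ solves (\ref{bdef}) for the order $\beta$.

\medskip\noindent{\it The last piece.}
Here $m(r)\ge m(r_\phi)\ge2\alpha$. For $\beta\le\phi$, eq.\ (\ref{hsign}) shows
that $h_\beta$ is largest at $r_\beta$, where it equals $E(\beta)$. For
$\beta=\alpha$, it shows that $h_\alpha$ decreases from
$h_\alpha(r_\phi)=E(\alpha)$.

\medskip\noindent{\it The first piece.}
For every $\beta\le\alpha$ we have $1-2\beta\lambda_\alpha>0$ by (\ref{saddle}),
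and $b\ge p$ by (\ref{bsign}). Also $p-j(r)=1/r-r/r_\alpha^2\ge0$. By
(\ref{deriv}), $H_\beta$ is non--decreasing on this piece. So (\ref{goal}) holds
here once it holds at $r_\alpha$. This finishes case 1.

\medskip\noindent{\it The chord, for $\beta=\alpha$.}
The derivative (\ref{deriv}) equals $(2\alpha\sigma-1)(p-b)-[j(r)-p]$, and
$2\alpha\sigma>1$ by (\ref{two}). By (\ref{bdef}), $b$ is a concave function of
the positive quantity $r-2\alpha p$, which is affine in $r$. The derivative is
therefore convex in $r$. It vanishes at $r_\alpha$, so it can change sign only
from negative to positive. Thus $H_\alpha$ is largest at an end of the chord, and
both end values are $E(\alpha)$.

\medskip\noindent{\it The chord, for $\beta\le\phi$.}
Since (\ref{goal}) holds at $r_\phi$, it suffices to show that (\ref{deriv}) is
non--negative, that is,
\begin{equation}
\label{chord}
(1-2\beta\sigma)(b-p)\ge j(r)-p
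=\frac{(r_\phi-r)(r-r_\alpha)}{r\,r_\alpha r_\phi}.
\end{equation}
By (\ref{saddle}), the quantity
\[
2\beta+m(r_\beta)=\frac{2r_\beta^4}{r_\beta^4-1}-\frac{1}{\Gamma-p_\beta^2}
\]
is increasing in $\beta\ge0$. Hence $2\phi+m(r_\phi)<2\alpha+m(r_\alpha)$, and
(\ref{two}) gives $2\phi<m(r_\alpha)$. Define $\xi=1/\sigma-2\phi$ and
$\zeta=r_\phi/p_\phi-1/\sigma$. Then $\xi+\zeta=1/(\Gamma-p_\phi^2)$, and
\[
\xi\ge\xi_0=\frac{1}{1+r_\alpha^2}-\frac{1}{1+r_\alpha r_\phi}>0,\qquad
\zeta\ge\zeta_0=\frac{1}{1+r_\alpha r_\phi}.
\]
First let $\beta=\phi$, and put $t=p_\phi-p=\sigma(r_\phi-r)$. The right side of
(\ref{bdef}) is positive and equals $(\xi+\zeta)p_\phi-\xi t$. Thus
$0<b\le p_\phi$, and
\[
(\xi+\zeta)b\ge\frac{b}{\Gamma-b^2}=(\xi+\zeta)p_\phi-\xi t .
\]
This gives $b-p\ge\zeta t/(\xi+\zeta)$. Since $\xi\zeta/(\xi+\zeta)$ increases in
both variables,
\[
(1-2\phi\sigma)(b-p)\ge\sigma^2(r_\phi-r)\frac{\xi_0\zeta_0}{\xi_0+\zeta_0}
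=\frac{(r_\phi-r)(r_\phi-r_\alpha)}{r_\alpha r_\phi^2}.
\]
This implies (\ref{chord}), because $(r-r_\alpha)/r\le(r_\phi-r_\alpha)/r_\phi$.
When $\beta$ decreases from $\phi$, the two non--negative factors on the left of
(\ref{chord}) both increase. This proves (\ref{goal}). $\Box$

\medskip
The transmitter of Lemma 3 does not depend on the receiver, and with
$g_0(y)=\lambda_\alpha y$ it attains $E(\alpha)$ for any $\alpha>0$. So a
universal transmitter always exists, and only the receiver has to be matched to
the order.

\section{Lower Bounds on One Moment Given Another}

The converse rests on the following idea. Optimality at $\beta$ fixes the norm of
the reconstruction on a certain set of channel outputs. That set is large enough
to be reached, at no additional exponential cost, by noise patterns that leave
less information about the source. For these patterns the reconstruction is too
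long.

\begin{lemma}
Suppose that a sequence of strategies is optimum at $\beta\ge0$. Then for every
$\alpha>0$ and every $b\in[0,p_\beta]$,
\[
\liminf_{n\to\infty}\frac1n\ln\bE e^{\alpha L}\ge G_\alpha(r_\beta,p_\beta,b).
\]
\end{lemma}

\noindent{\it Proof.}
Write $r=r_\beta$, $p=p_\beta$, $d=\Gamma-p^2$ and $\gamma=\gamma_r$. By
continuity we may assume $0<b<p$. Let $Q$ and $Q^\circ$ be the laws in the proof
of Theorem 1 that correspond to the channel $W_{r,p}$.

\medskip\noindent{\it Step 1: The norm of the reconstruction.}
We have $\bE_QL\le nd+o(n)$. For $\beta>0$ this follows from the first inequality
in (\ref{lower}), and for $\beta=0$ it holds because $Q=P$. By (\ref{stab}),
$D(Q\|Q^\circ)=o(n)$, and hence also $D(Q_Y\|\gamma)=o(n)$. Recall that for every
event $B$,
\begin{equation}
\label{binary}
\mu(B)\ln\frac{1}{\nu(B)}\le D(\mu\|\nu)+\ln2 .
\end{equation}
Under $Q^\circ$, the vector $N=U-V$ is $\calN(0,dI)$ and independent of $V$. For
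each $\epsilon>0$, the events
\[
\big|\|N\|^2-nd\big|>\epsilon n\qquad\mbox{and}\qquad
|\langle V,N\rangle|>\epsilon\sqrt n\,\|V\|
\]
therefore have exponentially small $Q^\circ$--probability. By (\ref{binary}),
their $Q$--probability tends to zero. Also, $\|U\|^2/n\to\Gamma$ in
$Q$--probability. Expanding $\|U\|^2=\|V+N\|^2$, we find that $v=\|V\|/\sqrt n$
satisfies $|v^2-p^2|\le2\epsilon(v+1)$ with $Q$--probability tending to one.
Hence there are $\epsilon_n\to0$ for which the sets
\[
B_n=\big\{y:\ \big|\,\|g(y)\|/\sqrt n-p\,\big|\le\epsilon_n\big\}
\]
satisfy $Q_Y(B_n)\to1$. By (\ref{binary}) again, $\gamma(B_n)\ge e^{-o(n)}$.

\medskip\noindent{\it Step 2: A noisier output in the same set.}
Let $\tau=b/p$, and consider the Ornstein--Uhlenbeck kernel
$T(\cdot|y)=\calN(\tau y,(1-\tau^2)r^2I)$. The channel $W_{r,p}$ followed by $T$
is $W_{r,b}$. Borell's reverse hypercontractivity theorem \cite{Borell82} states
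that
\[
\|T\chi\|_{L^{q'}(\gamma)}\ge\|\chi\|_{L^{q}(\gamma)}\qquad
\mbox{if }\ \chi\ge0,\quad q'<q<1,\quad\tau^2\le\frac{1-q}{1-q'} .
\]
Take $q=-q'=(1-\tau^2)/(1+\tau^2)$, and let $\chi$ be the indicator of $B_n$. We
obtain $\bE_\gamma[T(B_n|Y)^{-q}]\le1/\gamma(B_n)$. By (\ref{dv}),
\begin{equation}
\label{cost}
\bE_Q\ln\frac{1}{T(B_n|Y)}\le
\frac1q\Big[D(Q_Y\|\gamma)+\ln\frac{1}{\gamma(B_n)}\Big]=o(n).
\end{equation}
Draw $(U,Y)$ from $Q$, and then draw a new output from $T(\cdot|Y)$ conditioned on
$B_n$. Let $\tilde Q$ be the joint law of $U$ and this new output. The source law
is unchanged, and the output always lies in $B_n$. The conditioned kernel has
divergence $-\ln T(B_n|Y)$ from $T(\cdot|Y)$. By data processing and
(\ref{cost}),
\begin{equation}
\label{close}
\bE D\big(\tilde Q(\cdot|U)\,\|\,W_{r,b}(\cdot|f(U))\big)=o(n).
\end{equation}

\medskip\noindent{\it Step 3: Divergence and information under $\tilde Q$.}
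For $t>0$, applying (\ref{dv}) to $t\ln(d\mu/d\nu)$ gives
\[
D(\tilde\mu\|\nu)\le\Big(1+\frac1t\Big)D(\tilde\mu\|\mu)
+\frac1t\ln\bE_\mu\Big(\frac{d\mu}{d\nu}\Big)^t .
\]
We use this with $\tilde\mu=\tilde Q(\cdot|u)$, $\mu=W_{r,b}(\cdot|f(u))$, and
$\nu$ equal to either $\calN(f(u),I)$ or $\gamma$. The last term is then a R\'enyi
divergence between white Gaussian laws. For small $t$ it has the form
$c_t\|f(u)\|^2+nc_t'$. The coefficients $c_t\ge0$ and $c_t'$ do not depend on $n$,
and as $t\to0$ they tend to those of $D(\mu\|\nu)$. Average over $u$, and use the
power constraint and (\ref{close}). Letting $n\to\infty$ and then $t\to0$, we
obtain, as in (\ref{divs}),
\begin{equation}
\label{tilde}
D(\tilde Q\|P)\le nF(r,b)+o(n),\qquad
I_{\tilde Q}(U;Y)\le\bE D(\tilde Q(\cdot|U)\|\gamma)\le nR(b)+o(n).
\end{equation}

\medskip\noindent{\it Step 4: The loss under $\tilde Q$.}
Apply the Gaussian rate--distortion bound to the reconstruction $\tau V$. By
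(\ref{tilde}), $\bE_{\tilde Q}\|U-\tau V\|^2\ge n(\Gamma-b^2)-o(n)$. Under
$\tilde Q$ we have $\|V\|^2=np^2+o(n)$ uniformly, and $\tau p=b$. Expanding the
square gives $\bE_{\tilde Q}\langle U,V\rangle\le npb+o(n)$, and hence
\[
\bE_{\tilde Q}L\ge n(\Gamma+p^2-2pb)-o(n).
\]
The lemma now follows from (\ref{dv}) and (\ref{tilde}). $\Box$

\medskip\noindent{\it Proof of the converse part of Theorem 2.}
Suppose that a sequence is optimum at both $\alpha>\alpha_c$ and $\beta<\alpha$.
By Lemma 4,
\begin{equation}
\label{nec}
G_\alpha(r_\beta,p_\beta,b)\le E(\alpha)\qquad\mbox{for }0\le b\le p_\beta .
\end{equation}
If $\alpha\ge1/2$, then $G_\alpha(r,j(r),p_\alpha)$ has the derivative
$(p_\alpha-j(r))(1-2\alpha/m(r))$, which is positive for $r>r_\alpha$. Its value
at $r_\alpha$ is $E(\alpha)$, so (\ref{nec}) fails at $b=p_\alpha$. Hence
$\alpha<1/2$, and
\[
0<r_\beta-2\alpha p_\beta<r_\beta-2\beta p_\beta=\frac{p_\beta}{\Gamma-p_\beta^2}.
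\]
By (\ref{bdef}), the maximizer of $G_\alpha(r_\beta,p_\beta,\cdot)$ lies in
$(0,p_\beta)$. Thus (\ref{nec}) says that $h_\alpha(r_\beta)\le E(\alpha)$. Lemma
1 then gives $\alpha\le\alpha_s$ and $\beta\le\phi(\alpha)<\alpha_c$. A compatible
set therefore has at most one point above $\alpha_c$. If it has one, it falls
under case 2 or case 3. $\Box$

\medskip
Lemma 4 also bounds the price of designing for the wrong criterion. Take
$\beta=b=0$ and recall that $E(\alpha)\le\alpha\Gamma$. For every system that is
asymptotically optimum in the mean square sense, the exponent at order $\alpha$
exceeds $E(\alpha)$ by at least $\alpha\Gamma^2/(1+\Gamma)-F(r_0,0)$. This excess
grows linearly with $\alpha$.

\section{An Application to Non--Bayesian Estimation}

In \cite[Section 4]{Merhav11}, a universal strategy must be independent of the
underlying distribution as well as of $\alpha$. We close with a problem in which
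this stronger form of universality also has a sharp threshold. Let $Y=\theta+Z$,
where $\theta\in\mathbb{R}^n$ is unknown and $Z\sim\calN(0,I)$. For an estimator
$\hat\theta$, define
\[
M_n(\alpha,\Gamma)=\sup_{\|\theta\|^2=n\Gamma}
\bE_\theta\exp\{\alpha\|\hat\theta(Y)-\theta\|^2\}.
\]
We now write $E(\alpha,\Gamma)$ and $r_\alpha(\Gamma)$ to display the dependence
on $\Gamma$.

\begin{theorem}
\mbox{}
\begin{enumerate}
\item For all $\alpha,\Gamma>0$,
$\frac1n\ln\inf_{\hat\theta}M_n(\alpha,\Gamma)\to E(\alpha,\Gamma)$.
\item The estimator $\hat\theta(y)=(1-n/\|y\|^2)_+y$ attains this exponent for all
$\Gamma>0$ and all $0<\alpha\le1/4$.
\item For each $\alpha>1/4$ there are two values of $\Gamma$ such that no sequence
of estimators, even one designed for this $\alpha$, attains the exponent at both.
\end{enumerate}
\end{theorem}

\noindent{\it Proof.}
By (\ref{gauss}), the estimator $\lambda_\alpha y$ has
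$M_n=e^{nE(\alpha,\Gamma)}$. For a lower bound, draw $\theta$ uniformly from the
sphere. After the squares are expanded, the average moment takes the form
\[
\int c(y)\,e^{\alpha\|\hat\theta(y)\|^2}\,
\bE e^{\langle\theta,\,y-2\alpha\hat\theta(y)\rangle}\,dy,
\]
where $c(y)>0$ does not depend on the estimator. The inner expectation is an
increasing function of $\|y-2\alpha\hat\theta(y)\|$. So the integral does not
increase if we replace $\hat\theta(y)$ by $\sqrt n\,p(y)\,y/\|y\|$, where
$p(y)=\|\hat\theta(y)\|/\sqrt n$. The loss is then $n(\Gamma+p^2-2pb)$. Here
$(r,b)$ has the density (\ref{density}), and the direction of $Y$ is uniform and
independent of $(r,b)$.

Fix $r_*>0$ and $|b_*|<\sqrt\Gamma$, and restrict the integral to
$r\in[r_*,r_*+1/n]$ and $b\in[b_*-1/n,b_*]$. On this rectangle the density is at
least $e^{-nF(r_*,b_*)-o(n)}$. Jensen's inequality gives
\begin{equation}
\label{shell}
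\frac1n\ln M_n(\alpha,\Gamma)\ge\alpha(\Gamma-b_*^2)-F(r_*,b_*)
+\alpha\big\langle(p-b_*)^2\big\rangle_{r_*}-o(1).
\end{equation}
The brackets denote the average over a uniform direction and a uniform
$r\in[r_*,r_*+1/n]$, so the averaging measure does not depend on $\Gamma$. The
choice $(r_*,b_*)=(r_\alpha,p_\alpha)$ proves part 1.

For part 2, apply Lemma 2 with $\psi(r)=\max\{j(r),0\}$. For $r\le1$, the
derivative of $H_\alpha(r,0)$ is $b-j(r)>0$. For $r>1$ we have
$m(r)>1/2\ge2\alpha$, so by (\ref{hsign}) the maximum of $h_\alpha$ is
$h_\alpha(r_\alpha)=E(\alpha,\Gamma)$.

For part 3, choose $\Gamma$ so small that $m(\sqrt{1+\Gamma})<2\alpha$. Then
choose $\Gamma'>0$ with $\sqrt{1+\Gamma'}<r_\alpha(\Gamma)$, and put
$r'=r_\alpha(\Gamma')$, so that $1<r'<r_\alpha(\Gamma)$. If a sequence of
estimators attains $E(\alpha,\Gamma')$, then (\ref{shell}), applied at power
$\Gamma'$, forces $\langle(p-j(r'))^2\rangle_{r'}\to0$. Now apply (\ref{shell}) at
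power $\Gamma$ with $r_*=r'$, and maximize over $b_*$. This gives
$\liminf_n\frac1n\ln M_n(\alpha,\Gamma)\ge h_\alpha(r')$, where $h_\alpha$ is
computed for $\Gamma$. By (\ref{hsign}), $h_\alpha$ is strictly decreasing on
$(1,r_\alpha(\Gamma)]$. Hence $h_\alpha(r')>E(\alpha,\Gamma)$. $\Box$

\medskip
The maximum likelihood estimator has a finite exponential moment exactly for
$\alpha<1/2$. Adaptation to all signal powers is thus possible on exactly half of
this range.

Two questions remain open. One is the best trade--off between the exponents at
two incompatible orders in the coding problem. The other is the counterpart of
Theorems 1 and 2 when the power of every codeword is constrained.

\end{document}
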